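# Exploration by Perturbed Ensembles in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular way to explore in reinforcement learning is to train several value functions, each on its own permanently perturbed copy of the data, and to follow one of them in each episode. We prove that this method has $\sqrt n$ regret in linear Markov decision processes, with no bonus and no maximum over samples. The only addition is that value estimates are clipped at a level above the largest true value. Let $d$ be the number of features, $H$ the horizon, $A$ the number of actions and $n$ the number of episodes, and let values be at most $1$. If the perturbations are redrawn in each episode, clipping at $2$ gives regret $\tilde O(dH^{3/2}\sqrt{n\min\{d,\log A\}})$, with no burn-in term. A fixed ensemble of $\tilde O(d^2H)$ members attains the same bound, and $\tilde O(dH)$ members attain $\tilde O(d^2H^{3/2}\sqrt n)$. We also show that regret can be linear for exponentially many episodes if values are clipped below $2$, or not clipped at all.

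## 1 Introduction

An *episodic Markov decision process (MDP)* is a learning problem where an agent takes $H$ actions per episode, and each action yields a *reward* and changes the *state*. The agent knows neither the rewards nor the dynamics. To find a good policy, it must sometimes follow a long sequence of actions only to see where it leads. In a *linear MDP* (Jin et al., 2020), the rewards and transitions are linear in $d$ known features, so experience generalizes across states.

*Randomized least-squares value iteration (RLSVI)* explores by adding Gaussian noise to its regression targets and acting greedily (Osband et al., 2016b). Its practical form is an *ensemble*. The noise of each observation is drawn once for each member and kept forever, each member is trained on its own value estimates, and a random member controls each episode (Osband et al., 2018, 2019). This is the Gaussian counterpart of bootstrapped DQN (Osband et al., 2016a).

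The theory of these methods has two gaps. First, ensembles are understood in linear bandits (Janz et al., 2024, 2026), but we know of no regret bound for them in MDPs with function approximation. Second, even with fresh noise, the analyses of RLSVI in linear MDPs rely on an extra source of optimism. Zanette et al. (2020) assign optimistic default values where a confidence width is large, and Ishfaq et al. (2021) take a pointwise maximum over many fits.

We close both gaps. Our algorithms are `Fresh-LSVI`, which redraws its noise, and `Ens-LSVI`, which keeps it. Both follow a single perturbed fit per episode and clip its values to $[0,B]$. Their regret is $\tilde O(dH^{3/2}\sqrt{n\min\{d,\log A\}})$, where `Ens-LSVI` needs $\tilde O(d^2H)$ members. This improves the bound of Zanette et al. (2020) by a factor of at least $\sqrt d$, and by $d/\sqrt{\log A}$ for small action sets. For such sets it is also, to our knowledge, the first bound for a polynomial-time algorithm that is linear in $d$ for all $n$.

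The clipping level matters. We show that the original RLSVI, which does not clip, fails in a linear MDP with two steps. Clipping to the true range of values also fails, and so does any level below twice that range. Twice the range is enough for `Fresh-LSVI`.

## 2 Setting

We write $[n]=\{1,\dots,n\}$, $\|x\|_M=\sqrt{x^\top Mx}$, $y_+=\max\{y,0\}$ and $[y]_B=\min\{y_+,B\}$. The standard basis vectors are $e_1,e_2,\dots$. The notation $\tilde O$ hides logarithmic factors in $d$, $H$, $n$ and the ensemble size.

The MDP has $H$ steps, a finite but arbitrarily large set of states, and at most $A$ actions in each state. Action $a$ in state $s$ at step $h$ gives a random reward in $[0,1]$ with mean $r_h(s,a)$. For $h<H$, the next state is drawn from $P_h(\cdot\mid s,a)$, and $P_hV(s,a)$ is the expectation of $V$ at that state. The value of policy $\pi$ is $V^\pi_h$, and $\pi^*$ is a deterministic optimal policy with value $V_h^*$. All functions indexed by $H+1$ are zero. We normalize the rewards so that $V^*_h\le1$. When values range up to $H$ instead, our bounds are multiplied by $H$.

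The MDP is *linear*. That is, there are known features $\phi_h(s,a)\in\mathbb R^d$ of norm at most $1$ such that
$$r_h(s,a)=\phi_h(s,a)^\top\theta^r_h,\qquad P_h(s'\mid s,a)=\phi_h(s,a)^\top\mu_h(s'),$$
where $\|\theta_h^r\|_2\le\sqrt d$ and $\|\sum_{s'}V(s')\mu_h(s')\|_2\le\sqrt d\,\|V\|_\infty$ for all $V$. Let $\theta_h(V)=\theta_h^r+\sum_{s'}V(s')\mu_h(s')$. If $V$ takes values in $[0,B]$ and $B\ge1$, then
$$r_h+P_hV=\phi_h^\top\theta_h(V),\qquad\|\theta_h(V)\|_2\le2B\sqrt d.\tag{1}$$

Episode $t$ starts in state $s_{t,1}$. The sequence of initial states is arbitrary and fixed in advance. The agent follows a policy $\pi_t$ and observes states $s_{t,h}$, features $\phi_{t,h}$ and rewards $Y_{t,h}$. Its *expected regret* is
$$R(n)=\mathbb E\Big[\sum_{t=1}^nV_1^*(s_{t,1})-V_1^{\pi_t}(s_{t,1})\Big].$$

## 3 Algorithms

Both algorithms are instances of Algorithm 1. They differ only in line 1.

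> **Algorithm 1: Perturbed value iteration.**
> **Inputs:** noise scale $\sigma$, regularization $\lambda$, clipping level $B$.
>
> In each episode $t=1,\dots,n$:
> 1. Obtain perturbations $\zeta_h\in\mathbb R^d$ and $Z_{\ell,h}\in\mathbb R$ for all $h\in[H]$ and $\ell<t$.
> 2. For $h=H,\dots,1$, let $w_h$ minimize
> $$\sum_{\ell<t}\big(\phi_{\ell,h}^\top w-Y_{\ell,h}-\tilde V_{h+1}(s_{\ell,h+1})-\sigma Z_{\ell,h}\big)^2+\|\sqrt\lambda\,w-\sigma\zeta_h\|_2^2,$$
> and set $\tilde V_h(s)=[\max_a\phi_h(s,a)^\top w_h]_B$.
> 3. Follow the policy $\pi_t$ that maximizes $\phi_h(s,a)^\top w_h$ at each step, with a fixed rule for ties.

### 3.1 Algorithm Fresh-LSVI

In `Fresh-LSVI`, all perturbations are standard normal and are redrawn independently in every episode. Without clipping, this is the RLSVI of Osband et al. (2016b).

### 3.2 Algorithm Ens-LSVI

`Ens-LSVI` has $m$ members. Before the first episode, member $j$ draws $\zeta_h^j\sim\mathcal N(0,I_d)$ for each $h$. After episode $\ell$, it draws $Z^j_{\ell,h}\sim\mathcal N(0,1)$ for each $h$. These draws are independent and never change. In episode $t$, the algorithm picks a member uniformly at random and uses its perturbations.

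### 3.3 Implementation

The perturbations enter line 2 only through the vectors $S_h$ below, and the Hessian of the objective is $2\Lambda_h$:
$$S_h=\sqrt\lambda\,\zeta_h+\sum_{\ell<t}Z_{\ell,h}\phi_{\ell,h},\qquad\Lambda_h=\lambda I_d+\sum_{\ell<t}\phi_{\ell,h}\phi_{\ell,h}^\top.$$
So the noise of the whole ensemble is stored in $mdH$ numbers. Each episode solves $H$ ridge regressions and maximizes $O(tH)$ linear functions over actions. No confidence width is ever computed.

## 4 Analysis

Section 4.1 describes the obstacles, and Section 4.2 reduces the regret to two quantities. We bound them for `Fresh-LSVI` in Section 4.3 and for `Ens-LSVI` in Section 4.4. Section 4.5 compares the results with earlier bounds.

### 4.1 Technical Challenges

We fix an episode $t$ and drop its index. We stack the $H$ steps into vectors in $\mathbb R^{dH}$, so that $S=(S_h)_{h}$ and $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_H)$. The *stacked feature* of a state and action at step $h$ has $\phi_h(s,a)$ in block $h$ and zeros elsewhere.

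For any $\delta\in\mathbb R^{dH}$, define
$$V_h^\delta(s)=\Big[\max_a\ r_h(s,a)+\phi_h(s,a)^\top\delta_h+P_hV^\delta_{h+1}(s,a)\Big]_B.\tag{2}$$
This is clipped value iteration in the *true* MDP with modified rewards. Algorithm 1 computes such a function.

**Lemma 1.** *Let $\theta_h=\theta_h(\tilde V_{h+1})$, $\xi_h=\sigma\Lambda_h^{-1}S_h$ and*
$$\eta_h=\Lambda_h^{-1}\Big(\sum_{\ell<t}\phi_{\ell,h}\big(Y_{\ell,h}+\tilde V_{h+1}(s_{\ell,h+1})-\phi_{\ell,h}^\top\theta_h\big)-\lambda\theta_h\Big).\tag{3}$$
*Let $\delta=\xi+\eta$. Then $\tilde V_h=V^\delta_h$ for all $h$, and $\pi_t$ attains the maxima in (2).*

*Proof.* The normal equations give $w_h=\theta_h+\eta_h+\xi_h$. By (1), $\phi_h^\top w_h=r_h+P_h\tilde V_{h+1}+\phi_h^\top\delta_h$. The claim follows by backward induction. ∎

We call $\delta$ the *residual*. The first challenge is clipping. Without it, the noise at step $h+1$ inflates the regression error $\eta_h$, which can then exceed the noise at step $h$. With it, positive noise is cut off while negative noise remains, and averaging over next states turns this into a pessimistic bias. We show that clipping at zero offsets this bias when $B$ is large enough.

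The second challenge is specific to `Ens-LSVI`. Its data are collected by its own members. Hence $\xi$ is not Gaussian given the data, and $\eta$ may depend on $\xi$ in a complicated way.

### 4.2 Outline of the Analyses

In all upper bounds, $B\ge2$, $\lambda=1$ and
$$L=\log(100\,dHmn),\qquad\beta=5B\sqrt{dL},\qquad\gamma=4\sqrt{dL},\qquad\sigma=4\sqrt H\beta,\tag{4}$$
where $m=1$ for `Fresh-LSVI`. We let $\kappa=\min\{d,\log(2A)\}$.

Let $\mathbb P_t$ and $\mathbb E_t$ condition on everything before episode $t$, including the stored noise of `Ens-LSVI`. The remaining randomness in $\delta$ is the fresh noise or the choice of the member. Let $\mathbb E_\pi$ average over a trajectory of $\pi$ from $s_{t,1}$, with all else fixed, and let $x_1,\dots,x_H$ be the stacked features of this trajectory. Values without an argument are evaluated at $s_{t,1}$.

We measure the size of a residual along trajectories by
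$$\Gamma(\delta)^2=\max_\pi\ \mathbb E_\pi\Big[\sum_{h=1}^H\frac{(x_h^\top\delta)^2}{\sigma^2\|x_h\|^2_{\Lambda^{-1}}}\Big],$$
where $0/0=0$. The function $\Gamma$ is a seminorm, and $\Gamma(\delta)\le\|\delta\|_\Lambda/\sigma$ by the Cauchy–Schwarz inequality.

A better bound is available when $A$ is small. No trajectory is more than $A^H$ times as likely under $\pi$ as under the uniformly random policy. So for any function $f$ of the trajectory, Jensen's inequality gives
$$\max_\pi\mathbb E_\pi[f]\le4H\log A+4\log\mathbb E_{\mathrm{unif}}\big[e^{f/4}\big].\tag{5}$$

The next lemma applies to both algorithms and is proved in Appendix A.

**Lemma 2.** *If $\mathbb P_t(V_1^\delta\ge V_1^*-\varepsilon)\ge p>0$, then*
$$\mathbb E_t[V_1^*-V_1^{\pi_t}]\le\varepsilon+\Big(1+\frac2p\Big)\,\sigma\sqrt{\mathbb E_t[\Gamma(\delta)^2]}\ \sqrt{\mathbb E_t\Big[\sum_h\|\phi_{t,h}\|^2_{\Lambda_h^{-1}}\Big]}.$$

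It remains to bound the probability of optimism $p$ from below and $\mathbb E_t[\Gamma(\delta)^2]$ from above.

### 4.3 Analysis of Fresh-LSVI

**Theorem 3.** *For any $B\ge2$ and the parameters in (4), the regret of `Fresh-LSVI` satisfies*
$$R(n)\le700\,B\,dH^{3/2}L\sqrt{\kappa n}+1.$$

*Proof.* The proof is in Appendix A. It combines Lemma 2, a bound on the regression error (Lemma 10 in Appendix B), and Lemma 5 below. ∎

Optimism comes from a deterministic fact: of any two opposite residuals, at least one is optimistic.

**Lemma 4.** *If $B\ge2$, then $V_h^\delta+V_h^{-\delta}\ge2V_h^*$ for all $\delta$ and $h$.*

*Proof.* For all real $y$ and $y'$,
$$[y]_B+[y']_B\ge\min\{y+y',B\}.$$
Indeed, if either number is at least $B$, then so is the left side. Otherwise clipping decreases neither number.

Assume the claim for $h+1$. Bound the maxima in (2) for $\delta$ and $-\delta$ from below by the action $\pi_h^*(s)$, and call the two resulting numbers $y$ and $y'$. The residuals cancel in their sum, so $y+y'\ge2V_h^*(s)$. Since also $B\ge2\ge2V_h^*(s)$, the claim holds for $h$. ∎

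The residual $\delta=\xi+\eta$ is not symmetric, but its law is close to that of $\xi$.

**Lemma 5.** *In `Fresh-LSVI`, suppose that $\mathbb E_t[\|\eta\|_\Lambda^2]\le\sigma^2/8$. Then $\mathbb P_t(V_1^\delta\ge V_1^*)\ge0.3$ and $\mathbb E_t[\Gamma(\delta)^2]\le9H\kappa$.*

*Proof.* Given the history, the vectors $\xi_h\sim\mathcal N(0,\sigma^2\Lambda_h^{-1})$ are independent. Since $\xi$ and $-\xi$ have the same law, Lemma 4 gives $\mathbb P_t(V_1^\xi\ge V_1^*)\ge1/2$.

By Lemma 1, $\eta_h$ is a function of $\delta_{h+1},\dots,\delta_H$. These vectors are functions of $\xi_{h+1},\dots,\xi_H$, and thus independent of $\xi_h$. Given them, $\delta_h\sim\mathcal N(\eta_h,\sigma^2\Lambda_h^{-1})$. By the chain rule for relative entropy,
$$\mathrm{KL}\big(\mathrm{law}(\delta)\,\|\,\mathrm{law}(\xi)\big)=\frac{\mathbb E_t[\|\eta\|^2_\Lambda]}{2\sigma^2}\le\frac1{16}.$$
By Pinsker's inequality, the total variation distance of the two laws is at most $\sqrt{1/32}<0.2$. This proves the first claim.

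For the second claim, note that $\mathbb E_t[\Gamma(\xi)^2]\le\mathbb E_t[\|\xi\|_\Lambda^2]/\sigma^2=dH$. Next, let $f$ be the sum in the definition of $\Gamma(\xi)^2$. For a fixed trajectory, $f$ is chi-squared with at most $H$ degrees of freedom, so $\mathbb E_t[e^{f/4}]\le2^{H/2}$. The uniform policy does not depend on $\xi$. Therefore (5) and Jensen's inequality give $\mathbb E_t[\Gamma(\xi)^2]\le4H\log(2A)$. Together, $\mathbb E_t[\Gamma(\xi)^2]\le4H\kappa$. Finally,
$$\mathbb E_t[\Gamma(\delta)^2]\le2\mathbb E_t[\Gamma(\xi)^2]+2\mathbb E_t[\Gamma(\eta)^2]\le8H\kappa+\tfrac14\le9H\kappa.\qquad∎$$

### 4.4 Analysis of Ens-LSVI

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $m\ge CdHL$, $\omega=1+d^2H/m$ and $B=C\sqrt{\omega L}$, and set the other parameters by (4). Then the regret of `Ens-LSVI` satisfies*
$$R(n)=O\Big(dHL^2\sqrt{\omega\,(H\kappa+\omega)\,n}\Big).$$

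*Proof.* The proof is in Appendix A. It shows that properties (P1)–(P3) below hold with high probability (Lemmas 12 and 13 in Appendix B), and then applies Lemmas 7 and 2. ∎

The bound is $\tilde O(d^2H^{3/2}\sqrt n)$ for every permitted $m$. It is $\tilde O(dH^{3/2}\sqrt{\kappa n})$ once $m\ge d^2H$.

The change of measure in Lemma 5 needs fresh noise, so we argue differently. In Appendix B, we round $\Lambda$ to a block-diagonal matrix $\bar\Lambda$ from a fixed finite set, with $\Lambda\preceq\bar\Lambda\preceq1.01\Lambda$. Let $S^j$ and $\delta^j$ be the noise vector and residual of member $j$. For a distribution $\nu$ on $\mathbb R^{dH}$, define
$$\|x\|_*=\sigma\|x\|_{\bar\Lambda^{-1}},\qquad\bar\xi^j=\sigma\bar\Lambda^{-1}S^j,\qquad M^j(\nu)=\mathbb E_{x\sim\nu}\exp\big(x^\top\bar\xi^j-\tfrac12\|x\|_*^2\big).$$
We use three properties of the ensemble.

- **(P1)** For all $j$ and $x$, we have $|x^\top(\delta^j-\bar\xi^j)|\le\|x\|_*/2$ and $\|\delta^j\|_\Lambda\le5\sigma\sqrt{dHL}$.
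- **(P2)** For all $x$, at least $10\%$ of the members have $x^\top\delta^j\ge\|x\|_*/2$, and at most $1\%$ have $x^\top\delta^j<-4\|x\|_*$.
- **(P3)** For $\nu\in\{\nu_1,\nu_2\}$, we have $\frac1m\sum_j\log(1+M^j(\nu))\le4\omega L$.

The distributions $\nu_1$ and $\nu_2$ are defined in the next proof. In each episode, they depend on the history only through $\bar\Lambda$.

**Lemma 7.** *Let $c=360$, $b=29\sqrt{\omega L}$ and $B\ge c(b+2)$. Under (P1)–(P3), at least $3\%$ of the members satisfy $V_1^{\delta^j}\ge V_1^*-1/n$. Moreover, $\frac1m\sum_j\Gamma(\delta^j)^2\le32L(H\kappa+\omega)$.*

*Proof.* Let $r_h^*(s)$, $P_h^*$ and $x_h^*(s)$ be the mean reward, transition operator and stacked feature under $\pi^*$.

**Step 1: A lower bound on the value.** Define backward in $h$
$$z_h(s)=x_h^*(s)+P_h^*\bar z_{h+1}(s),\qquad\bar z_h(s)=z_h(s)\,\mathbb 1\{\|z_h(s)\|_*\le c\}.$$
Call state $s$ *certain* at step $h$ if $\|z_h(s)\|_*\le c$, and *uncertain* otherwise. These definitions do not involve the member.

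Now fix a member with residual $\delta$, and define
$$G_h(s)=\begin{cases}r^*_h(s)+P^*_hG_{h+1}(s)&\text{if $s$ is certain,}\\ [z_h(s)^\top\delta]_c&\text{otherwise,}\end{cases}$$
$$F_h(s)=\big(\bar z_h(s)^\top\delta+c+1-B\big)_++P_h^*F_{h+1}(s).$$
By induction, $0\le G_h\le V_h^*+c\le c+1$. We claim that
$$V_h^\delta\ge\bar z_h^\top\delta+G_h-F_h.\tag{6}$$
Assume (6) for $h+1$. Since clipping is monotone and $1$-Lipschitz,
$$V_h^\delta(s)\ge\big[z_h(s)^\top\delta+r_h^*(s)+P_h^*G_{h+1}(s)\big]_B-P_h^*F_{h+1}(s).$$
If $s$ is certain, (6) follows from $[y]_B\ge y-(y-B)_+$ and $G_h\le c+1$. If $s$ is uncertain, the clipped term is at least $[z_h(s)^\top\delta]_c$, and (6) follows as well.

Let $\tau$ be the first step at which a trajectory of $\pi^*$ is in an uncertain state, and let $q$ be the probability that such a step exists. Let $Q$ be the conditional probability, given that it exists, that $z_\tau(s_\tau)^\top\delta\ge c/2$. We set $Q=0$ if $q=0$. The expected reward before step $\tau$ is at least $V_1^*-q$. So (6) yields
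$$V_1^\delta-V_1^*\ge\Big(\bar z_1^\top\delta+\frac c2\,qQ-q\Big)-F_1.\tag{7}$$

**Step 2: The term in parentheses is nonnegative for $4\%$ of the members.** If $\|\bar z_1\|_*\ge2q$, then (P2) gives $\bar z_1^\top\delta^j\ge q$ for $10\%$ of the members, which suffices.

Now let $\|\bar z_1\|_*<2q$. Since $\|z_\tau(s_\tau)\|_*>c$, property (P2) shows that the average of $Q$ over the members is at least $0.1$. As $Q\le1$, at least $5\%$ of the members have $Q\ge0.05$, and for them $cqQ/2\ge9q$. All but $1\%$ of the members have $\bar z_1^\top\delta^j\ge-8q$. The claim follows.

**Step 3: $F_1\le1/n$ for $99\%$ of the members.** Let $z=\bar z_h(s_h)$, where $h$ is uniform on $[H]$ and $s_h$ is the state of $\pi^*$ at step $h$. Let $\nu_1$ be the law of $bz/c$. By (P3) and Markov's inequality, $99\%$ of the members have $M^j(\nu_1)\le e^{400\omega L}$. For such a member,
$$F_1\le cH\,\mathbb E_z\big(z^\top\bar\xi^j/c-b\big)_+\le cH\,\mathbb E_z\exp\big(bz^\top\bar\xi^j/c-b^2\big)\le cHe^{-b^2/2}M^j(\nu_1)\le cHe^{-20L}\le\frac1n.$$
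The first inequality uses (P1), $\|z\|_*\le c$ and $B\ge c(b+2)$. The second uses $y_+\le e^{by}$, and the third uses $\|bz/c\|_*\le b$. Steps 2 and 3 and inequality (7) prove the first claim.

**Step 4: The size of the residuals.** For a trajectory, let $g_h=x_h^\top\bar\xi^j/\|x_h\|_*$. Since $\|x_h\|_*\le\sigma\|x_h\|_{\Lambda^{-1}}$, property (P1) bounds the $h$-th term in $\Gamma(\delta^j)^2$ by $2g_h^2+1/2$.

Let $\nu_2$ be the law of $\sum_hN_hx_h/\|x_h\|_*$, where the trajectory follows the uniform policy, the $N_h$ are independent standard normal variables, and zero features are omitted. The identity $\mathbb E\,e^{Ng-N^2/2}=2^{-1/2}e^{g^2/4}$ and the block structure of $\bar\Lambda$ give
$$\mathbb E_{\mathrm{unif}}\exp\Big(\tfrac14\sum_hg_h^2\Big)\le2^{H/2}M^j(\nu_2).$$
By (5), $\Gamma(\delta^j)^2\le8H\log(2A)+8\log(1+M^j(\nu_2))$. By (P3), the average over $j$ is at most $8H\log(2A)+32\omega L$. By (P1), it is also at most $25dHL$. The second claim follows. ∎

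### 4.5 Discussion

The table compares regret bounds for linear MDPs, up to logarithmic factors. It uses the common scale where values range up to $H$, so our bounds are multiplied by $H$.

| Work | Source of exploration | Regret |
|---|---|---|
| Jin et al. (2020) | Bonus | $d^{3/2}H^2\sqrt n$ |
| He et al. (2023) | Variance-aware bonus | $dH^{3/2}\sqrt n+d^7H^8$ |
| Zanette et al. (2020)| Fresh noise and default values | $d^2H^{5/2}\sqrt n$, plus lower-order terms |
| Ishfaq et al. (2021) | Maximum over fresh fits | $d^{3/2}H^2\sqrt n$ |
| Theorem 3 | One fresh fit | $dH^{5/2}\sqrt{\kappa n}$ |
| Theorem 6, $m=\tilde O(d^2H)$ | Fixed ensemble | $dH^{5/2}\sqrt{\kappa n}$ |
| Theorem 6, $m=\tilde O(dH)$ | Fixed ensemble | $d^2H^{5/2}\sqrt n$ |

Our best bound improves on those of Jin et al. (2020) and Ishfaq et al. (2021) when $H\log A\ll d$. It is worse by $\sqrt H$ when $A$ is exponential in $d$. It has no burn-in term, but exceeds the leading term of He et al. (2023) by $H\sqrt\kappa$. We do not claim minimax optimality, and we did not optimize the constants.

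The proofs use linearity only through (1), and only for functions of the form $V(s)=[\max_a\phi_{h+1}(s,a)^\top w]_B$. So both theorems hold in any MDP where (1) holds for this class. Closure under bonuses, as assumed by Wang et al. (2021), is not needed.

## 5 Lower Bounds

We now show that clipping can be neither removed nor tightened. Both examples have $H=2$ and deterministic rewards. As in Algorithm 1, the same $\sigma$ and $\lambda$ are used at both steps. State $\bot$ at step $2$ has a single action, with zero feature and zero reward.

### 5.1 No Clipping

**Theorem 8.** *Let $d\ge8$, $\sigma>0$, $\lambda>0$ and $2\lceil\lambda\rceil\le n\le\frac12e^{d/300}$. There are a linear MDP and a sequence of initial states on which `Fresh-LSVI` without clipping has $R(n)\ge n/4$.*

*Proof.* Step $2$ has states $\bot$ and $s^+$, and no reward. The features in $s^+$ are a finite set of unit vectors such that $\max_a\phi_2(s^+,a)^\top w\ge\|w\|_2/2$ for all $w$.

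The first $k=\lceil\lambda\rceil$ episodes start in a state with one action. It has feature $e_1$ and reward $0$, and leads to $s^+$. The remaining episodes start in a state with two actions, which both lead to $\bot$. The *good* action has feature $(e_2-e_1)/\sqrt2$ and reward $1$. The *bad* action has feature $e_3$ and reward $0$. This MDP is linear, with $\theta_1^r=\sqrt2e_2$, $\mu_1(s^+)=e_1+e_2$ and $\mu_1(\bot)=\sqrt2e_2+e_3$.

Consider an episode $t>k$ before which the good action was never taken. The matrix $\Lambda_2-\lambda I_d$ has rank one if $\lambda\le1$, and trace below $2\lambda$ otherwise. So at least $d-1$ eigenvalues of $\Lambda_2$ are at most $2\lambda$. Since $w_2=\xi_2$,
$$\tilde V_2(s^+)\ge\frac{\sigma\chi}{2\sqrt{2\lambda}},$$
where $\chi^2$ is chi-squared with $d-1$ degrees of freedom.

At step $1$, we have $w_1=\frac k{k+\lambda}\tilde V_2(s^+)e_1+\xi_1$. So the estimated advantage of the good action over the bad one is at most $-\sigma\chi/(8\sqrt\lambda)$, plus an independent centered Gaussian of variance at most $2\sigma^2/\lambda$. It is nonnegative with probability at most
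$$\mathbb E\,e^{-\chi^2/256}=(1+1/128)^{-(d-1)/2}\le e^{-d/300}.$$
By a union bound, the good action is never taken with probability at least $1/2$. In that case the regret is $n-k\ge n/2$. ∎

### 5.2 Clipping Below Twice the Range

The next theorem covers all tunings where the noise and the prior have standard deviation at least $1$, the range of values.

**Theorem 9.** *Let $d\ge2$, $0<B<2$, $\sigma\ge1$, $0<\lambda\le\sigma^2$ and*
$$8\sigma^2d\le n\le\tfrac12\exp\big((2-B)^2(d-1)/60000\big).$$
*There are a linear MDP and a sequence of initial states on which `Fresh-LSVI`, and `Ens-LSVI` with any $m$, have $R(n)\ge(2-B)n/200$.*

*Proof.* Let $N=d-1$, $k=\lceil\sigma^2\rceil$ and $\Delta=(2-B)/50$. At step $1$, feature $e_i$ with $i\le N$ has reward $0$. It leads to a state with one action, which has feature $e_i$ and reward $1$. Feature $e_d$ at step $1$ has reward $1-\Delta$ and leads to $\bot$. These choices define a linear MDP.

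The first $2kN\le n/2$ episodes start in states with one action. They force each of $e_1,\dots,e_N$ for $k$ episodes, and $e_d$ for $kN$ episodes. The remaining episodes offer the bad action $e_d$ and the good action $\frac1N\sum_{i\le N}e_i$, whose value is $1$.

Consider a run where the bad action is always taken. The true run agrees with it until the good action is first preferred. The data of this run are deterministic, so $\xi\sim\mathcal N(0,\sigma^2\Lambda^{-1})$ in each episode, for both algorithms.

Let $\rho=k/(k+\lambda)\in[1/2,1]$ and $v=\sigma/\sqrt{k+\lambda}\in[1/\sqrt3,1]$. The estimate of the good action is
$$\frac1N\sum_{i\le N}\big(\rho\,[\rho+vZ_i]_B+vZ_i'\big),$$
where $Z_i$ and $Z_i'$ are independent standard normal variables. By symmetry, $\int_0^2\mathbb P(1+vZ>y)\,dy=1$. Hence
$$\mathbb E[\rho+vZ]_B\le1-\int_B^2\mathbb P(1+vZ>y)\,dy\le1-(2-B)\,\mathbb P(Z>\sqrt3)\le1-2\Delta.$$

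The estimate of the bad action is an independent Gaussian with mean at least $\rho(1-\Delta)$ and variance at most $1/N$. So the estimated advantage of the good action has mean at most $-\Delta/2$. It is a $\sqrt{3/N}$-Lipschitz function of a standard normal vector. By Gaussian concentration, it is nonnegative with probability at most $e^{-N\Delta^2/24}$.

By a union bound, the good action is never taken with probability at least $1/2$. Therefore $R(n)\ge\Delta n/4$. ∎

## 6 Related Work

RLSVI is due to Osband et al. (2016b), who bounded its Bayesian regret in tabular MDPs. Russo (2019) proved a worst-case tabular bound, and the independent-copy argument in Lemma 2 is taken from that work. Agrawal et al. (2021) and Xiong et al. (2022) sharpened the tabular bound using clipping. The latter also clip at twice the value range, but obtain optimism from one Gaussian seed shared by all states.

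The closest work on linear MDPs is that of Zanette et al. (2020) and Ishfaq et al. (2021). Our uncertain states play a role similar to the default values of Zanette et al., but appear only in the proof. Lemma 10 is the covering argument of Jin et al. (2020), applied to a class without bonuses. He et al. (2023) and Agarwal et al. (2023) attain minimax leading terms, with additive terms of order at least $d^6$. Wu et al. (2025) discuss how unclipped perturbations grow with the horizon, and control this growth for deterministic dynamics.

Ensemble sampling was formulated by Lu and Van Roy (2017). In linear bandits, it was analyzed by Qin et al. (2022), Janz et al. (2024), Lee and Oh (2024), Janz et al. (2026), and Hwang and Oh (2026). Lemma 11 is a version of the exceedance bound that Janz et al. (2026) prove by a Brownian embedding. We give a discrete-time proof with the constants that we need. Li et al. (2024) bound the Bayesian regret of a related incremental method in tabular MDPs.

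Reducing regret to concentration and a constant probability of optimism is standard in randomized bandits (Agrawal and Goyal, 2013). Kveton et al. (2020) apply it to Gaussian reward perturbations. In both works, a union bound over arms replaces $\sqrt d$ by $\sqrt{\log A}$. Inequality (5) carries this gain over to MDPs, by the comparison with the uniform policy of Kearns et al. (1999).

## 7 Conclusions

Gaussian noise in the regression targets is enough to explore a linear MDP, even when it is drawn once for an ensemble of size logarithmic in $n$. The value estimates must be clipped, and the level must leave room above the true values. For fresh noise, twice the value range is the exact threshold.

Several questions remain. We do not know the best dependence on $H$, or whether $\tilde O(dH)$ members can attain the regret of fresh noise. Our algorithms also solve each regression exactly, so members trained by a few gradient steps are not covered.

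## Appendix A: Regret Bounds

We use Theorem 1 and Lemmas 10 and 11 of Abbasi-Yadkori et al. (2011) in the following form. Let $\phi_1,\dots,\phi_n\in\mathbb R^d$ be predictable vectors of norm at most $1$, and let $\Sigma_t=I_d+\sum_{\ell<t}\phi_\ell\phi_\ell^\top$. Then
$$\sum_{t=1}^n\|\phi_t\|^2_{\Sigma_t^{-1}}\le2d\log(1+n/d).\tag{8}$$
If $\epsilon_1,\epsilon_2,\dots$ are adapted and conditionally sub-Gaussian with variance proxy $v^2$, then with probability at least $1-e^{-y}$, for all $t\le n$,
$$\Big\|\sum_{\ell<t}\epsilon_\ell\phi_\ell\Big\|^2_{\Sigma_t^{-1}}\le v^2\big(d\log(1+n/d)+2y\big).\tag{9}$$

**Proof of Lemma 2.** Let $W(\delta,\pi)=\mathbb E_\pi\sum_h|x_h^\top\delta|$. Define $V^{\delta,\pi}$ by (2), with the maximum replaced by the action of $\pi$. Clipping is $1$-Lipschitz and leaves $V_h^\pi\in[0,1]$ unchanged. So induction gives $|V_1^{\delta,\pi}-V_1^\pi|\le W(\delta,\pi)$. Moreover, $V^\delta\ge V^{\delta,\pi}$ by monotonicity, with equality for $\pi=\pi_t$. Hence, for every $\pi$,
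$$V_1^\pi-W(\delta,\pi)\le V_1^\delta\le V_1^{\pi_t}+W(\delta,\pi_t).\tag{10}$$

Let $u(\pi)=\mathbb E_\pi\sum_h\|x_h\|^2_{\Lambda^{-1}}$ and $T=\sigma\sqrt{\mathbb E_t[\Gamma(\delta)^2]\,\mathbb E_t[u(\pi_t)]}$. By the Cauchy–Schwarz inequality, $W(\delta,\pi)\le\sigma\Gamma(\delta)\sqrt{u(\pi)}$. Let $(\delta',\pi')$ be an independent copy of $(\delta,\pi_t)$ under $\mathbb P_t$. By Cauchy–Schwarz again, each of $W(\delta,\pi_t)$, $W(\delta',\pi')$ and $W(\delta,\pi')$ has expectation at most $T$.

Let $E$ be the event that $V_1^{\delta'}\ge V_1^*-\varepsilon$. By independence and (10),
$$\mathbb P_t(E)\big(V_1^*-\varepsilon-\mathbb E_t[V_1^\delta]\big)\le\mathbb E_t\big[\mathbb 1\{E\}(V_1^{\delta'}-V_1^\delta)\big]\le\mathbb E_t\big[W(\delta',\pi')+W(\delta,\pi')\big]\le2T.$$
So $V_1^*-\mathbb E_t[V_1^\delta]\le\varepsilon+2T/p$. By (10), also $\mathbb E_t[V_1^\delta-V_1^{\pi_t}]\le T$. Adding the two bounds proves the lemma, because $\mathbb E_t[u(\pi_t)]=\mathbb E_t\sum_h\|\phi_{t,h}\|^2_{\Lambda_h^{-1}}$. ∎

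We next sum over episodes. Suppose that, in each episode, the history satisfies the condition of Lemma 2 and $\mathbb E_t[\Gamma(\delta)^2]\le\bar\Gamma^2$ with probability at least $1-1/n$. The regret of an episode is at most $1$. So Lemma 2, the Cauchy–Schwarz inequality and (8) give
$$R(n)\le1+n\varepsilon+(1+2/p)\,\sigma\bar\Gamma\sqrt{2dHLn}.\tag{11}$$

**Proof of Theorem 3.** Fix a history in the event of Lemma 10. Each $\|S_h\|^2_{\Lambda_h^{-1}}$ is chi-squared with $d$ degrees of freedom. By Gaussian concentration, $\max_h\|S_h\|_{\Lambda_h^{-1}}\le\sqrt d+\sqrt{2L}\le\gamma$, except with probability $He^{-L}\le1/n$.

The two bounds in Lemma 10 then give $\mathbb E_t[\|\eta\|_\Lambda^2]\le2H\beta^2=\sigma^2/8$. By Lemma 5, inequality (11) applies with $\varepsilon=0$, $p=0.3$ and $\bar\Gamma^2=9H\kappa$. Substituting $\sigma=20B\sqrt{dHL}$ proves the theorem. ∎

**Proof of Theorem 6.** Take $C\ge10800$ and large enough for Lemma 11. Since $\sqrt{\omega L}\ge2$, we have $B\ge c(b+2)$. By Lemmas 12 and 13, properties (P1)–(P3) hold in all episodes with probability at least $1-6/(100n)$.

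By Lemma 7, inequality (11) applies with $\varepsilon=1/n$, $p=0.03$ and $\bar\Gamma^2=32L(H\kappa+\omega)$. Substituting $\sigma=20CL\sqrt{\omega dH}$ proves the theorem. ∎

## Appendix B: Technical Lemmas

The parameters are set by (4). In particular, $L\ge4.6$ and $I\preceq\Lambda\preceq nI$. We first bound the regression error.

**Lemma 10.** *The bound $\|\eta_h\|_{\Lambda_h}\le\beta\sqrt n$ always holds. Moreover, with probability at least $1-1/(100n)$, the data before every episode have the following property. For any perturbations with $\max_h\|S_h\|_{\Lambda_h^{-1}}\le\gamma$, we have $\max_h\|\eta_h\|_{\Lambda_h}\le\beta$.*

*Proof.* For any numbers $y_\ell$, we have $\|\sum_{\ell<t}y_\ell\phi_{\ell,h}\|_{\Lambda_h^{-1}}\le\|y\|_2$. The coefficients of the features in (3) are at most $2B$ in absolute value. Together with (1), this gives $\|\eta_h\|_{\Lambda_h}\le2B\sqrt n+2B\sqrt d\le\beta\sqrt n$.

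If $\|S_h\|_{\Lambda_h^{-1}}\le\gamma$, then $\|w_h\|_2\le2Bn+\sigma\gamma$. The ball of this radius has a $(B/n)$-net of size at most
$$\big(1+4n^2+160\sqrt H\,dnL\big)^d\le e^{2dL}.$$
Fix a step $h$ and a net point $w$, and let $V(s)=[\max_a\phi_{h+1}(s,a)^\top w]_B$. The variables $Y_{\ell,h}+V(s_{\ell,h+1})-\phi_{\ell,h}^\top\theta_h(V)$ are conditionally centered and lie in intervals of length $2B$. So they have variance proxy $B^2$.

Apply (9) with $y=3dL$, and take a union bound over $h$ and $w$. Except with probability $He^{-dL}\le1/(100n)$, the sum in (3) has $\Lambda_h^{-1}$-norm at most $B\sqrt{7dL}$ for all net points, steps and episodes.

Replacing $w_{h+1}$ by its nearest net point changes each coefficient by at most $2B/n$, and the norm of the sum by at most $2B$. Therefore $\|\eta_h\|_{\Lambda_h}\le B\sqrt{7dL}+2B+2B\sqrt d\le\beta$. ∎

The remaining lemmas concern `Ens-LSVI`. Let $E_0$ be the event that $\|S_h^j\|_{\Lambda_h^{-1}}\le\gamma$ for all members, steps and episodes. For fixed $j$ and $h$, we have $\|\zeta_h^j\|_2\le\sqrt d+\sqrt{2L}$, except with probability $e^{-L}$. By (9), the rest of $S_h^j$ has $\Lambda_h^{-1}$-norm at most $\sqrt{3dL}$, except with probability $e^{-L}$. The two bounds sum to at most $\gamma$, so $\mathbb P(E_0)\ge1-2/(100n)$.

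We arrange the noise in one sequence. Let $X_1,X_2,\dots$ list the $dH$ basis vectors of $\mathbb R^{dH}$, followed by the observed stacked features in order. Let $Z_i^j$ be the perturbation that member $j$ attaches to $X_i$, where the basis vectors receive the entries of $\zeta^j$. Define
$$S^j_{(i)}=\sum_{l\le i}Z_l^jX_l,\qquad\Lambda_{(i)}=\sum_{l\le i}X_lX_l^\top.$$
These equal $S^j$ and $\Lambda$ of episode $t$ when $i=dH+(t-1)H$. Given $X_i$ and everything generated before it, $Z_i^1,\dots,Z_i^m$ are independent standard normal variables.

**Lemma 11.** *Let $m\ge CdHL$ for a sufficiently large absolute constant $C$. On $E_0$, except with probability $1/(100n)$, the following holds in all episodes and for all $u\in\mathbb R^{dH}$. At least $10\%$ of the members have $u^\top S^j\ge\|u\|_\Lambda$, and at most $1\%$ have $u^\top S^j<-3\|u\|_\Lambda$.*

*Proof.* Fix a unit vector $u$, a variance $v>0$ and a level $a$. Let $v_i=u^\top\Lambda_{(i)}u$. While $v_i\le v$, define
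$$q_i^j=\mathbb P_N\big(u^\top S_{(i)}^j+\sqrt{v-v_i}\,N\ge a\sqrt v\big),$$
where the probability is over a new standard normal variable $N$. Once $v_i>v$, set $q_i^j=q^j_{i-1}$. The initial value is $q_0=\mathbb P(N\ge a)$.

The number $v_i$ is known before the variables $Z_i^j$ are drawn. So $q_i^1,\dots,q_i^m$ are conditionally independent, with means $q_{i-1}^1,\dots,q^m_{i-1}$. It follows that $\prod_j(1-q_i^j+e^\alpha q_i^j)$ is a nonnegative martingale for every real $\alpha$.

This martingale is at least $\exp(\alpha\sum_jq_i^j)$ by Jensen's inequality. Its initial value is at most $\exp(m\alpha q_0+m\alpha^2/8)$ by Hoeffding's lemma. Ville's inequality with $\alpha=\pm0.004$ gives
$$\mathbb P\Big(\exists i:\ \Big|\frac1m\sum_jq_i^j-q_0\Big|>0.001\Big)\le2e^{-2m/10^6}.$$

We take a union bound over the following choices.

- The level is $a\in\{1.1,-2.8\}$.
- The variance $v$ is a power of $1.0001$ in $[1,2n]$. There are $O(L)$ of these.
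- The vector $u$ lies in a net of the unit sphere of radius $1/(100\gamma\sqrt{Hn})$ and size at most $e^{2dHL}$.

For large $C$, the total failure probability is at most $1/(100n)$.

Now fix an episode and a net point $u$. Choose $v$ with $\|u\|_\Lambda^2\le v\le1.0001\|u\|_\Lambda^2$. If $u^\top S^j<(a-0.05)\sqrt v$, then $q^j\le\mathbb P(N\ge5)<0.001$. For $a=1.1$, we have $q_0>0.13$, so at least $10\%$ of the members have $u^\top S^j\ge1.05\|u\|_\Lambda$. For $a=-2.8$, we have $q_0>0.997$, so at most $1\%$ have $u^\top S^j<-2.86\|u\|_\Lambda$.

On $E_0$, moving from any unit vector to its nearest net point changes both $\|u\|_\Lambda$ and $u^\top S^j$ by at most $0.01$. Since $\|u\|_\Lambda\ge1$, the claim holds for all unit vectors. It extends to all $u$ by scaling. ∎

We now define $\bar\Lambda$. Let $\epsilon=1/(100\gamma\sqrt H)$. Round every entry of every block $\Lambda_h$ to the nearest multiple of $\epsilon/d$, with ties rounded up, and add $\epsilon I/2$. Then
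$$\Lambda\preceq\bar\Lambda\preceq\Lambda+\epsilon I\preceq1.01\Lambda.$$
Each entry takes at most $2nd/\epsilon+3\le e^{2L}$ values. So $\bar\Lambda$ belongs to a fixed set $\mathcal G$ of at most $e^{2d^2HL}$ positive definite matrices.

**Lemma 12.** *Under the condition of Lemma 11, properties (P1) and (P2) hold in all episodes with probability at least $1-4/(100n)$.*

*Proof.* Assume $E_0$ and the events of Lemmas 10 and 11. Then $\|\eta^j\|_\Lambda\le\sqrt H\beta=\sigma/4$ and $\|S^j\|_{\Lambda^{-1}}\le\sqrt H\gamma$. This gives the bound on $\|\delta^j\|_\Lambda$ in (P1), and also
$$|x^\top\eta^j|\le\tfrac14\sigma\|x\|_{\Lambda^{-1}},\qquad\text{where}\qquad\|x\|_*\le\sigma\|x\|_{\Lambda^{-1}}\le1.01\|x\|_*.\tag{12}$$
Since $\bar\Lambda\succeq\Lambda\succeq I$,
$$|x^\top(\xi^j-\bar\xi^j)|=\sigma\,\big|x^\top\bar\Lambda^{-1}(\bar\Lambda-\Lambda)\Lambda^{-1}S^j\big|\le\epsilon\|x\|_*\|S^j\|_{\Lambda^{-1}}\le0.01\|x\|_*.$$
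This inequality and (12) prove (P1).

For $u=\sigma\Lambda^{-1}x$, we have $u^\top S^j=x^\top\xi^j$ and $\|u\|_\Lambda=\sigma\|x\|_{\Lambda^{-1}}$. So (P2) follows from Lemma 11 and (12). ∎

The last lemma shows that the cost of a union bound over $\mathcal G$ is shared among the members.

**Lemma 13.** *For each episode $t$ and matrix $\Sigma\in\mathcal G$, let $\nu_{t,\Sigma}$ be a nonrandom distribution on $\mathbb R^{dH}$. With probability at least $1-1/(100n)$, in all episodes $t$,*
$$\frac1m\sum_j\log\big(1+M^j(\nu_{t,\bar\Lambda})\big)\le4\omega L.$$

*Proof.* Fix $t$ and $\Sigma$. Let $u=\sigma\Sigma^{-1}x$ with $x\sim\nu_{t,\Sigma}$, and define
$$U_i^j=\mathbb E_u\exp\big(u^\top S^j_{(i)}-\tfrac12u^\top\Lambda_{(i)}u\big).$$
Given $X_i$ and the past, $U_i^1,\dots,U_i^m$ are independent, with means $U_{i-1}^1,\dots,U^m_{i-1}$. So $\prod_j(1+U_i^j)$ is a nonnegative martingale with mean $2^m$.

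Apply Markov's inequality at $i=dH+(t-1)H$, and take a union bound over $t$ and $\Sigma$. With probability at least $1-1/(100n)$, for all of them,
$$\frac1m\sum_j\log(1+U_i^j)\le\log2+\frac{\log(100n^2|\mathcal G|)}m\le1+\frac{4d^2HL}m\le4\omega L.$$
For $\Sigma=\bar\Lambda$, we have $u^\top S^j=x^\top\bar\xi^j$ and $u^\top\Lambda u\le u^\top\bar\Lambda u=\|x\|_*^2$. Hence $M^j(\nu_{t,\bar\Lambda})\le U_i^j$, which proves the lemma. ∎
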